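# Tight Regret Bounds for Ensemble Federated Learning When Models Do Not Always Fit the Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret guarantees for ensemble federated learning under a time-varying budget assume that every pre-trained model fits the budget in every round. This paper determines how far they can be extended without that assumption, when the server competes with the best priority order of $K$ models over $T$ rounds. With one budgeted resource, the minimax regret against adaptive environments is found up to an absolute constant for every vector of distinct costs. Its worst-case value is $\Theta(\sqrt{KT}\log K)$. A second resource, such as client memory, raises it to $\Theta(K\sqrt T)$, and this order persists for every fixed number of resources. With four resources, even an i.i.d. environment forces regret $\Omega(K^{2/3}\sqrt T)$.

## I. Introduction

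Federated learning runs on devices whose bandwidth and free memory change from round to round. A server holding many pre-trained models can adapt by sending only some of them and combining their predictions. FedBoost [1] does so under a budget that holds in expectation. The EFL-FG algorithm of Ghari and Shen [2] respects a time-varying budget in every round. Its regret against the best model is $O(T^{3/4})$, with a factor of up to $K(\ln K)^{3/4}$.

Better rates in $T$ are known. For a fixed budget $B$ and total model cost $C$, regret $O(\sqrt{(C/B)T\ln K})$ is attainable and nearly optimal [3]. Federated variants are studied in [4], and faster rates for exp-concave losses in [5]. In all these works, any model may be chosen in any round. This is assumption (a3) of [2]. It excludes a situation that motivates that paper, namely a model too large for the current bandwidth or memory. Without it, the problem becomes a structured case of sleeping bandits [6]. For one resource, existing results leave a gap of nearly $\sqrt K$ between the upper and lower bounds.

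This paper removes (a3) and closes that gap for adaptive environments. Three hard instances are constructed, and an algorithm that never exceeds the budget matches the adaptive lower bounds. In the worst case, one fluctuating resource costs only a logarithmic factor over the $K$-armed bandit, whereas two cost a polynomial factor.

## II. Problem Statement and Preliminaries

The server holds models $f_1,\dots,f_K$, with $K\ge2$. There are $d$ resources, and model $k$ has a known cost $c_k\in(0,\infty)^d$. The setting of [2] has $d=1$.

In round $t$, the environment chooses the clients' data and a budget $B_t$, and reveals $B_t$. Model $k$ *fits* if $c_k\le B_t$ in every coordinate, and at least one model fits. The server sends a nonempty set $S_t$ with $\sum_{k\in S_t}c_k\le B_t$, along with convex weights defining an ensemble. It observes the ensemble's loss $L_t$ and the losses $\ell_{k,t}$ for $k\in S_t$. Losses are averaged over the participating clients. Summing over a fixed number of clients only rescales the bounds.

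A single model is no longer a feasible benchmark. Following [6], a *ranking* $\sigma$ of the models uses the highest-ranked model that fits, denoted $\sigma(B_t)$. The regret is
$$
\mathcal R_T=\sum_{t=1}^T L_t-\min_\sigma\sum_{t=1}^T\ell_{\sigma(B_t),t}.
$$
When all models fit, this is regret against the best model.

An *adaptive* environment may react to the server's earlier actions, and an *oblivious* one may not. Let $R^{\rm ad}(c,T)$ and $R^{\rm ob}(c,T)$ be the corresponding minimax values of $\mathbb E\mathcal R_T$ for given costs $c$.

For $d=1$, sort the models by cost and let $b_t$ be the largest index that fits. *Octave* $j$ consists of the $K_j$ models with cost in $[2^j,2^{j+1})$. Summing over nonempty octaves, define
$$
h_j=\log_2(2K_j),\qquad \Gamma_\alpha=\sum_jK_jh_j^\alpha\quad(\alpha=1,2).
$$

## III. Ensemble Federated Learning with Fluctuating Budgets

This section builds the hard instances, presents the algorithm, and then states the bounds.

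### A. Generation of Hard Instances

All instances use $f_k(\xi)=\xi_k$ on $[0,1]^K$, label $0$, the square loss, and the same sample at every client. Taking $\xi_k=\sqrt{\ell_{k,t}}$ produces any loss vector in $[0,1]^K$.

In each round some of the fitting models are *live*, and no two of these can be sent together. All other models have loss $1$. Mixing them in cannot reduce the loss and reveals nothing. We may therefore assume that the server *pulls* one live model and sees its loss.

Live losses are Bernoulli variables, drawn independently given their means. The *gain* of a live model is $1/2$ minus its mean loss, and it is zero unless specified. In the first two instances, $\lambda\ge1$ is an integer and $\epsilon=1/(200\sqrt\lambda)$.

**Tree instance ($d=1$).** Take $n=2^h$ consecutive models with distinct costs in one octave, and number them $0,\dots,n-1$. For each $b$ in turn, the budget equals $c_b$ for $\tau$ rounds, and models $0,\dots,b$ are live.

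A dyadic interval $I$ of length $2m$ has a left half $I^-$ and a right half $I^+$. Intervals of equal length form a *level*. A *cell* is a pair $z=(I,a)$ with $a\in I^-$, so each of the $h$ levels has $n/2$ cells. Every pair $a<b$ determines a unique cell with $a\in I^-$ and $b\in I^+$. Pulling $a$ at budget $c_b$ counts as pulling that cell. Cells are marked independently at the start.

- *Oblivious version.* Set $\tau=\lambda h$. Each cell is marked with probability $1/(mh)$, and marked cells have gain $\epsilon$.
- *Adaptive version.* Set $\tau=\lambda h^2$. Each cell is marked with probability $n^{-1/8}$. A marked cell has gain $\epsilon$ until it has been pulled $M=32\lambda h$ times.

**Grid instance ($d=2$).** Let $n=\lfloor K/2\rfloor$. There are $n$ *common* models of cost $(1,1)$. For each $x\in[n]$ there is a *private* model of cost
$$
\Big(1+\frac{x}{n+1},\;2-\frac{x}{n+1}\Big).\tag{1}
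$$
Any remaining model is too costly ever to fit. For each $x$ in turn, the budget equals (1) for $\tau=\lambda n$ rounds. The common models and private model $x$ are then live.

Each cell $z=(a,x)$, with $a$ common, receives an independent uniform sign $\theta_z$. Its gain is $\epsilon\theta_z$ until it has been pulled $M=8\lambda$ times, and zero afterwards.

**Parity instance ($d=2r$).** Let $n=\lfloor K/(r+1)\rfloor$. There are $n$ common models with all costs equal to $1$. Private model $(l,x)\in[r]\times[n]$ has cost (1) in resources $2l-1,2l$ and cost $1$ elsewhere. Remaining models never fit.

Each round draws $\mathbf x\in[n]^r$ uniformly. The budget in resources $2l-1,2l$ is (1) evaluated at $x_l$. One common model $a$ has gain $\epsilon\chi_{\mathbf x}(s)$, where
$$
\chi_{\mathbf x}(s)=\prod_{l=1}^r s_{l,x_l}
$$
and $s\in\{\pm1\}^{r\times n}$ is hidden. For fixed $a$ and $s$, the rounds are i.i.d.

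### B. Ensemble Learning with Rules

A *rule* is a partial function of the budget. Where it is defined, it is *awake* and recommends a model that fits. We use finite families of rules with the following property. Each ranking $\sigma$ has a set $U_\sigma$ of rules such that, at every budget $B$, exactly one of them is awake, and it recommends $\sigma(B)$.

**Algorithm 1.** Rule $i$ has a rate $\eta_i>0$ and an initial weight $u_{i,1}=\pi_i\in(0,1]$. In round $t$:

1. Find $\nu_t\in\mathbb R$ such that the weights $w_{i,t}=u_{i,t}e^{\eta_i\nu_t}$ of the awake rules sum to $1$.
2. Let $p_{k,t}$ be the total weight of the awake rules recommending $k$.
3. Send a random feasible ensemble whose expected coefficient on $f_k$ is $p_{k,t}$. Let $q_{k,t}$ be the probability that $k\in S_t$.
4. For each awake rule $i$, recommending $k$, set
$$
\hat\ell_{i,t}=\frac{\ell_{k,t}\mathbf 1(k\in S_t)}{q_{k,t}+\eta_i},\qquad u_{i,t+1}=w_{i,t}e^{-\eta_i\hat\ell_{i,t}}.
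$$
Leave the other weights unchanged.

**One resource.** Each interval $[a,a']\subseteq[K]$ is a rule. It is awake when it contains $b_t$, and it recommends $a$. If it has $m$ elements and $a$ lies in octave $j$, set
$$
\pi=m^{-3},\qquad \eta=\frac{\gamma}{h_j\min(m,K_j)},\qquad \gamma=\tfrac52\sqrt{\Gamma_2/T}.\tag{2}
$$
The set $U_\sigma$ consists of the maximal intervals of $b$ on which the top-ranked member of $\{1,\dots,b\}$ is constant. That member is the interval's left endpoint.

For step 3, let $J$ be the octave of $b_t$. Form three bundles of octaves: $\{J\}$, $\{J-1\}$ and $\{j\le J-2\}$. Let $P_j$ be the mass of octave $j$ under $p_t$. Choose a bundle with probability equal to its mass $P$. From each of its octaves with $P_j>0$, draw one model in proportion to $p_t$ and give it coefficient $P_j/P$.

The expected coefficients are correct, and $p_{k,t}/q_{k,t}=P_j/P$. The first two bundles send one fitting model. The third costs less than $\sum_{j\le J-2}2^{j+1}=2^J\le B_t$.

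**Several resources.** Let $\rho_l(k)$ be the position of model $k$ when the models are sorted by resource $l$, with ties broken arbitrarily. Let $b_l(B)$ count the models whose $l$-th cost is at most $B_l$. Choose the integer $D$ with $K<2^D\le2K$. For $0\le j\le D$, put $\Delta_j=2^{D-j}$ and
$$
A_j(B)=\{k:\rho_l(k)\le\Delta_j\lfloor b_l(B)/\Delta_j\rfloor\text{ for all }l\}.
$$
These sets increase from $A_0=\emptyset$ to the set $A_D$ of fitting models.

For $j\ge1$, let $\sigma_j$ be the restriction of $\sigma$ to the budgets with $\sigma(B)\in A_j(B)\setminus A_{j-1}(B)$. Take $U_\sigma=\{\sigma_1,\dots,\sigma_D\}$. If there are $Q_j$ distinct rules of the form $\sigma_j$, give each one initial weight $1/Q_j$ and rate $\eta_j=2^{j/2}/\sqrt T$. In step 3, send one model drawn from $p_t$.

**Comparison with sleeping bandits.** For unrestricted availability, [6] proves the bounds $O(K\sqrt{T\log K})$ and $\Omega(K\sqrt T)$. That lower bound does not apply here, since $d$ resources generate at most $K^d$ available sets. The closest structured model is dying experts with a known order [7], whose full-information regret is $\Theta(\sqrt{KT})$. Running Exp4 [8] on the $2^{K-1}$ effective rankings counted there gives $O(K\sqrt T)$ for one resource.

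Several ingredients come from earlier work. Withdrawing a bonus after a fixed number of pulls is used in [9] to prove an adaptive $\Omega(\sqrt{KT\log K})$ bound for ordinary bandits, and a related adversary appears in [10]. Algorithm 1 combines specialists [11], [12], expert-dependent rates [13], and implicit exploration [14], [15]. The contributions here are the three instances, the two rule families, and the resulting rates.

### C. Regret Analysis

We keep the first two assumptions of [2]:

**(a1)** The loss is convex in the prediction.

**(a2)** Every model's loss lies in $[0,1]$.

**Theorem 1.** *Let $d=1$. For all costs and all $T$, Algorithm 1 satisfies $\mathbb E\mathcal R_T\le23\sqrt{\Gamma_2T}$ against adaptive environments. There is an absolute constant $\kappa>0$ such that, if the costs are distinct and $T\ge\Gamma_2$,*
$$
R^{\rm ad}(c,T)\ge\kappa\sqrt{\Gamma_2T},\qquad R^{\rm ob}(c,T)\ge\kappa\sqrt{\Gamma_1T}.
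$$

**Theorem 2.** *For every $d\ge2$ and $T\ge K^2$,*
$$
\frac{K\sqrt T}{5000}\le\sup_cR^{\rm ad}(c,T)\le64\,dK\sqrt T.
$$

**Theorem 3.** *For every $r\ge2$ there is $\kappa_r>0$ with the following property. Let $d=2r$, let $K$ be sufficiently large in terms of $r$, and let $T\ge K^2$. There are costs for which every server has, in some i.i.d. environment,*
$$
\mathbb E\mathcal R_T\ge\kappa_rK^{r/(r+1)}\sqrt T.
$$

*Proof.* See the Appendix. ∎

The lower bounds in Theorems 1 and 2 hold even if all budgets are announced in advance. In Theorem 1 the budgets can also be monotone. Forecasting the bandwidth therefore cannot improve these rates.

## IV. Examples

Table I compares the worst-case orders with those that follow directly from earlier work.

**Table I. Regret for worst-case costs.**

| Setting | Earlier lower | Earlier upper | This paper |
|---|---|---|---|
| $d=1$, adaptive | $\sqrt{KT\log K}$ | $K\sqrt T$ | $\Theta(\sqrt{KT}\log K)$ |
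| $d=1$, oblivious | $\sqrt{KT}$ | $K\sqrt T$ | $\Omega(\sqrt{KT\log K})$ and $O(\sqrt{KT}\log K)$ |
| fixed $d\ge2$, adaptive | $\sqrt{KT\log K}$ | $K\sqrt{T\log K}$ | $\Theta(K\sqrt T)$ |
| $d=4$, i.i.d. | $\sqrt{KT}$ | $K\sqrt{T\log K}$ | $\Omega(K^{2/3}\sqrt T)$ |

For one resource, the worst case occurs for $c_k=k$. It also occurs for distinct costs within one percent of each other, so small fluctuations suffice. For $c_k=2^{k/m}$ with integer $1\le m\le K$, the adaptive rate is $\Theta(\sqrt{KT}\log(2m))$.

For $c_k=2^k$, the rate is $\Theta(\sqrt{KT})$ against both kinds of environment. Under (a3), the same costs allow $O(\sqrt{T\log K})$ by [3]. For this profile, dropping (a3) changes the dependence on $K$ exponentially.

## V. Conclusion

With one resource, the guarantee of [2] can be improved to order $\sqrt{\Gamma_2T}$ while dropping the assumption that all models fit. For distinct costs and adaptive environments, no further improvement is possible. A second resource raises the optimal worst-case order to $K\sqrt T$.

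For oblivious environments, a factor of at most $O(\sqrt{\log K})$ remains open when $d=1$, and the exact exponent of $K$ remains open when $d\ge2$. The algorithm maintains $O(K^2)$ weights for one resource, but exponentially many for several.

## References

[1] J. Hamer, M. Mohri, and A. T. Suresh, "FedBoost: A communication-efficient algorithm for federated learning," ICML, 2020.

[2] P. M. Ghari and Y. Shen, "Graph-assisted communication-efficient ensemble federated learning," arXiv:2202.13447.

[3] K. Amin, S. Kale, G. Tesauro, and D. Turaga, "Budgeted prediction with expert advice," AAAI, 2015.

[4] P. M. Ghari and Y. Shen, "Budgeted online model selection and fine-tuning via federated learning," arXiv:2401.10478.

[5] E. M. Saad and G. Blanchard, "Constant regret for sequence prediction with limited advice," arXiv:2210.02256.

[6] R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma, "Regret bounds for sleeping experts and bandits," *Machine Learning*, vol. 80, 2010.

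[7] H. Shayestehmanesh, S. Azami, and N. A. Mehta, "Dying experts: Efficient algorithms with optimal regret bounds," NeurIPS, 2019.

[8] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

[9] F. Bacchiocchi, T. Cesari, and R. Colomboni, "An efficient minimax-optimal algorithm for adversarial $m$-set bandits," arXiv:2608.12231.

[10] T. V. Marinov and J. Zimmert, "The Pareto frontier of model selection for general contextual bandits," arXiv:2110.13282.

[11] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth, "Using and combining predictors that specialize," STOC, 1997.

[12] Q. Nguyen and N. A. Mehta, "Near-optimal per-action regret bounds for sleeping bandits," arXiv:2403.01315.

[13] S. Bubeck, N. R. Devanur, Z. Huang, and R. Niazadeh, "Multi-scale online learning: Theory and applications to online auctions and pricing," *JMLR*, vol. 20, 2019.

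[14] T. Kocák, G. Neu, M. Valko, and R. Munos, "Efficient learning by implicit exploration in bandit problems with side observations," NeurIPS, 2014.

[15] G. Neu, "Explore no more: Improved high-probability regret bounds for non-stochastic bandits," NeurIPS, 2015.

[16] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

## Appendix

Three lemmas are established first. Throughout, $N_z$ is the total number of pulls of cell $z$. If a ranking is chosen before the loss noise is drawn, the expected regret against it equals its expected total gain minus the server's.

In the tree instance, choose pairwise disjoint intervals $I$ and one cell $(I,a)$ in each. Then

$$\text{some ranking uses the chosen }a\text{ whenever }b\in I^+.\tag{3}$$

Indeed, rank the chosen models first, in decreasing order of cost. This ranking has nonnegative gain in all other rounds.

**Lemma 1.** *If $h\ge80$, the oblivious tree instance forces expected regret at least $\epsilon n\tau/20$.*

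*Proof.* Call an interval marked if one of its own cells is marked. These events are independent, and each has probability $1-(1-\frac1{mh})^m\in[\frac1{2h},\frac1h]$. Thus an interval is marked and has no marked strict ancestor with probability at least
$$
\frac1{2h}\Big(1-\frac1h\Big)^{h-1}\ge\frac1{2eh}.
$$
Such intervals are disjoint, and $\sum_I|I^+|=nh/2$. By (3), a ranking determined by the marks has expected gain at least $\epsilon n\tau/(4e)$.

Fix a cell $z$. Let $\mathbb E_0$ and $\mathbb E_1$ condition on its being unmarked and marked, respectively. Then $\mathbb E_0N_z\le2\mathbb EN_z$. By the chain rule, the KL divergence between the two laws of the observations and the other marks is
$$
-\tfrac12\ln(1-4\epsilon^2)\,\mathbb E_0N_z\le4\epsilon^2\mathbb E_0N_z.
$$
Since $N_z\le m\tau$, Pinsker's inequality gives
$$
\mathbb E_1N_z\le2\mathbb EN_z+2\epsilon m\tau\sqrt{\mathbb EN_z}.
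$$
Multiply by $\epsilon/(mh)$ and sum over the $nh/2$ cells. By Cauchy–Schwarz and $\sum_zN_z\le n\tau$, the server's expected gain is at most $\epsilon n\tau(2/h+\epsilon\sqrt{2\lambda})$. Finally, $\frac1{4e}-\frac1{40}-\frac{\sqrt2}{200}>\frac1{20}$. ∎

**Lemma 2.** *There is an absolute $h_0\ge80$ such that, for $h\ge h_0$, the adaptive tree instance forces expected regret at least $\epsilon n\tau/20$.*

*Proof.* Each marked cell yields at most $\epsilon M$. The server's expected gain is therefore at most
$$
\epsilon M\,n^{-1/8}\,nh/2=16n^{-1/8}\epsilon n\tau.\tag{4}
$$

Let $H$ be the server's complete history. The likelihood ratio for cell $z$ being marked is
$$
Y_z=\prod\big(1+2\epsilon(1-2\ell)\big),
$$
where the product runs over its first $\min(N_z,M)$ observed losses. The likelihood of $H$ factors over cells, so the marks are independent given $H$. By Bayes' rule, $z$ is marked with conditional probability at least $n^{-1/8}\min(1,Y_z)$.

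Given the marks and the past, the reciprocal of each factor of $Y_z$ has mean $1$ if $z$ is marked, and mean $(1-4\epsilon^2)^{-1}$ otherwise. There are at most $M$ factors, so $\mathbb E[1/Y_z]\le e^{8\epsilon^2M}\le n^{1/16}$. Markov's inequality gives $\Pr(Y_z<n^{-1/8})\le n^{-1/16}$. Applying it again, with probability at least $1-8hn^{-1/16}$, at most $n/16$ cells have $Y_z<n^{-1/8}$. Condition on such a history.

One of the top $\lceil h/2\rceil$ levels receives at most $2n\tau/h$ pulls. At this level $m\ge\sqrt n/2$, and at most $2n\tau/(hM)=n/16$ cells have $N_z\ge M$.

Call a cell *open* if $N_z<M$ and $Y_z\ge n^{-1/8}$. At least three quarters of this level's cells are open. Hence at least half of its intervals have at least $m/2$ open cells. Each such interval has a marked open cell with conditional probability at least
$$
1-(1-n^{-1/4})^{m/2}\ge1-e^{-n^{1/4}/4}.
$$
A marked open cell had gain $\epsilon$ in all $m\tau$ of its rounds. By (3), the largest total gain of a ranking has expectation at least
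$$
(1-8hn^{-1/16})(1-e^{-n^{1/4}/4})\,\epsilon n\tau/4.\tag{5}
$$

This ranking depends on the history, so the noise must be bounded uniformly. Rankings induce at most $2^n$ maps from budgets to models, since each map is determined by its range. For each map, the sum of losses minus their means is a martingale whose increments have conditional range at most $1$. By Hoeffding's lemma, the expected maximum of these sums is at most
$$
\sqrt{n\tau\ln(2^n)/2}\le n\sqrt\tau=(200/h)\,\epsilon n\tau.\tag{6}
$$
Subtracting (4) and (6) from (5) leaves $(1/4-o(1))\epsilon n\tau$ as $h\to\infty$, uniformly in $\lambda$. ∎

**Lemma 3.** *Write $k(i,t)$ for the model recommended by rule $i$ in round $t$, and let*
$$
\Phi=\sum_i\frac{\pi_i}{\eta_i},\qquad \Lambda=\max_\sigma\sum_{i\in U_\sigma}\frac{\ln(1/\pi_i)}{\eta_i},\qquad V_t=\sum_{i\text{ awake}}\frac{\eta_iw_{i,t}}{q_{k(i,t),t}}.
$$
*Against adaptive environments, Algorithm 1 satisfies*
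$$
\mathbb E\mathcal R_T\le2(\Phi+\Lambda)+\tfrac32\sum_t\mathbb EV_t.
$$

*Proof.* Sums within a round run over awake rules. Consider the nonnegative potential $\sum_iu_{i,t}/\eta_i$ over all rules, which starts at $\Phi$. Step 1 changes it by
$$
\sum_iw_{i,t}(1-e^{-\eta_i\nu_t})/\eta_i\le\nu_t.
$$
Applying $e^{-y}\le1-y+y^2/2$ to step 4 and summing over rounds gives
$$
\sum_{t,i}w_{i,t}\hat\ell_{i,t}\le\Phi+\sum_t\nu_t+\frac12\sum_{t,i}\eta_iw_{i,t}\hat\ell_{i,t}^2.\tag{7}
$$

Let $Z_i$ be the sum of $\hat\ell_{i,t}-\ell_{k(i,t),t}$ over the rounds in which $i$ is awake. No weight ever exceeds $1$, so $\sum_{i\in U_\sigma}\eta_i^{-1}\ln u_{i,T+1}\le0$. Exactly one rule of $U_\sigma$ is awake in each round. Expanding the logarithms therefore yields, for every $\sigma$,
$$
\sum_t\nu_t-\sum_t\ell_{\sigma(B_t),t}\le\Lambda+\sum_{i\in U_\sigma}Z_i\le2\Lambda+\sum_{\text{all }i}\frac{\pi_ie^{\eta_iZ_i}}{\eta_i}.\tag{8}
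$$
The last step uses $y\le e^y$ with $y=\eta_iZ_i+\ln\pi_i$.

Let $\mathbb E_t$ condition on the past and on the environment's choices in round $t$. For $k=k(i,t)$ and $y=\eta_i\ell_{k,t}\mathbf 1(k\in S_t)/q_{k,t}$, we have $\eta_i\hat\ell_{i,t}\le y/(1+y)\le\ln(1+y)$. As in [15], it follows that
$$
\mathbb E_te^{\eta_i\hat\ell_{i,t}}\le1+\eta_i\ell_{k,t}\le e^{\eta_i\ell_{k,t}}.
$$
Hence $\mathbb Ee^{\eta_iZ_i}\le1$, and the right side of (8) has expectation at most $2\Lambda+\Phi$.

Finally, $\mathbb E_t\sum_i\eta_iw_{i,t}\hat\ell_{i,t}^2\le V_t$, and convexity gives
$$
\mathbb E_tL_t\le\sum_iw_{i,t}\ell_{k(i,t),t}\le\mathbb E_t\sum_iw_{i,t}\hat\ell_{i,t}+V_t.
$$
Combine these bounds with (7) and with (8) for the best ranking in hindsight. ∎

### Proof of Theorem 1

*Upper bound.* By (2), $\Phi\le\gamma^{-1}\Gamma_1\sum_m m^{-2}\le2\Gamma_2/\gamma$.

An interval of $U_\sigma$ starting in octave $j$ contributes $3/\gamma$ times $h_j\min(m,K_j)\ln m$ to the sum defining $\Lambda$. All but the last of these intervals lie inside the octave, so their terms total at most $K_jh_j^2$. The last term is at most
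$$
K_jh_j\ln m\le K_jh_j\ln(K_jh_j)+m\le2K_jh_j^2+m.
$$
The lengths $m$ sum to at most $K\le\Gamma_2$. Thus $\Lambda\le12\Gamma_2/\gamma$.

An awake rule recommending $a$ has $m\ge b_t-a+1$. Octave $j$ therefore contributes to $V_t$ at most
$$
\frac{P_j}{P}\cdot\frac{\gamma}{h_j}\sum_{\substack{a\text{ in octave }j\\a\le b_t}}\frac1{\min(b_t-a+1,K_j)}\le\frac{P_j}{P}\,\gamma,
$$
because the sum is at most $1+\frac12+\dots+\frac1{K_j}\le h_j$. Each bundle contributes at most $\gamma$, so $V_t\le3\gamma$. Lemma 3 gives
$$
\mathbb E\mathcal R_T\le28\Gamma_2/\gamma+4.5\gamma T\le23\sqrt{\Gamma_2T}.
$$

*Lower bounds.* Take disjoint groups of consecutive models and play an independent instance on each, in increasing order of cost. Give every model loss $1$ in any leftover rounds. During one group's phase, no model of a costlier group fits. Rankings of the groups can therefore be combined by placing costlier groups first and ungrouped models last. Consequently, the lower bounds of the phases add.

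First use the pairs $\{2i-1,2i\}$, as in [7], each for $T'=\lfloor T/K\rfloor$ rounds at budget $c_{2i}$. The two models cannot be sent together. By [8, Theorem 5.1], an oblivious two-armed bandit forces expected regret at least $\frac1{20}\min(\sqrt{2T'},T')$. The total is $\Omega(\sqrt{KT})$.

Next take $\alpha=1$ in the oblivious case and $\alpha=2$ in the adaptive case. From each octave with $K_j\ge2^{h_0}$, take $n=2^h$ consecutive models, where $h=\lfloor\log_2K_j\rfloor$. Let $\Gamma'$ be the sum of $nh^\alpha$ over these groups. Since $K_j<2n$ and $h_j\le2h$,
$$
\Gamma'\le\Gamma_\alpha\le8\Gamma'+(h_0+1)^2K.\tag{9}
$$
If $\Gamma'>0$, play the tree instances with $\lambda=\lfloor T/\Gamma'\rfloor\ge1$. Lemmas 1 and 2 give regret at least $\sqrt\lambda\,\Gamma'/4000=\Omega(\sqrt{\Gamma'T})$. By (9), the better of the two constructions gives $\Omega(\sqrt{\Gamma_\alpha T})$. ∎

### Proof of Theorem 2

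*Lower bound.* Use the grid instance with $\lambda=\lfloor T/n^2\rfloor$, giving all models loss $1$ in leftover rounds. For $d>2$, set all further costs and budgets to $1$.

Only the first $M$ pulls of a cell depend on its sign. Each contributes KL divergence $2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le16\epsilon^2$. By Pinsker's inequality, the laws of the history under its two signs are within total variation $\sqrt{8M}\,\epsilon=0.04$. The server's expected gain is thus
$$
\epsilon\sum_z\mathbb E[\theta_z\min(N_z,M)]\le\epsilon n^2\cdot\frac M2\cdot0.04=0.16\,\epsilon n\tau.
$$

At most $n\tau/M=n^2/8$ cells receive $M$ or more pulls. In expectation, at least $3n^2/8$ cells therefore have $\theta_z=1$ and $N_z<M$.

Choose a common model $a$ uniformly at the start. Rank first the private models $x$ with $\theta_{(a,x)}=-1$, then $a$, then the rest. This ranking never has negative gain. It gains $\epsilon\tau$ from every cell $(a,x)$ with positive sign and fewer than $M$ pulls, so its expected gain is at least $\frac38\epsilon n\tau$. Using $\lambda\ge T/(2n^2)$ and $n\ge K/3$, the expected regret is at least
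$$
\epsilon n\tau/5=n^2\sqrt\lambda/1000\ge K\sqrt T/5000.
$$

*Upper bound.* Fix $\sigma$ and $j$. There are fewer than $2^{jd}$ nonempty sets $A_j(B)$. Let $F$ consist of their top-ranked members. Whenever $\sigma_j$ is awake, $\sigma(B)$ is the top-ranked member of $A_j(B)$, so it lies in $F$.

Label each model by whether it belongs to $F$ and by how many members of $F$ outrank it. The labels determine $F$ and every comparison involving a member of $F$. They therefore determine whether $\sigma(B)\in F$, and its value when it is. Hence they determine $\sigma_j$. It follows that $Q_j\le2^{(jd+1)K}$ and $1+\ln Q_j\le3jdK$.

At budget $B$, the rules of index $j$ recommend only models in $A_D(B)\setminus A_{j-1}(B)$. This set has at most $d\Delta_{j-1}\le4dK2^{-j}$ elements. Since $q_{k,t}=p_{k,t}$, these rules contribute at most $4dK2^{-j}\eta_j$ to $V_t$. Lemma 3 gives
$$
\mathbb E\mathcal R_T\le6dK\sqrt T\sum_{j\ge1}(j+1)2^{-j/2}\le64\,dK\sqrt T.\qquad∎
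$$

### Proof of Theorem 3

Use the parity instance with
$$
\delta=2^{-r-3},\qquad \beta=\frac{\delta^2}{15\cdot3^r},\qquad \epsilon^2T=\beta n^{2r/(r+1)},\qquad M=\Big\lceil\frac T{\delta n}\Big\rceil.
$$
Assume $n\ge\delta^{-2}$. Then $\epsilon\le1/4$ and $M\le2T/(\delta n)\le2\delta T$.

Let $\mathbb P_0$ be the law when all gains are zero, and let $N_a$ count the pulls of $a$. Some common model has $\mathbb E_0N_a\le T/n$, and hence $\mathbb P_0(N_a\ge M)\le\delta$. Let $\mathbb P_a$ be the law with this $a$ and uniform $s$.

Freeze the history after the $M$-th pull of $a$. Under $\mathbb P_a$, let $g_t$ be the posterior density of $s$ given this history through round $t$. Densities and norms are taken with respect to the uniform measure.

Only a pull of $a$ changes the posterior. For each fixed $s$, it multiplies $g_t(s)^2$, in conditional expectation, by one plus the chi-squared divergence of the loss law under $s$ from the predictive law. That divergence is at most $4\epsilon^2/(\frac14-\epsilon^2)\le22\epsilon^2$. Therefore
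$$
\mathbb E_a\|g_t\|_2^2\le e^{22\epsilon^2M}.\tag{10}
$$

Put $q=2+22\epsilon^2M$. The parameter choices give $q\le3n^{(r-1)/(r+1)}$. Define
$$
\psi_t=\sum_{\mathbf x}\langle g_t,\chi_{\mathbf x}\rangle\chi_{\mathbf x},\qquad W_t=\|\psi_t\|_2^2=\sum_{\mathbf x}\langle g_t,\chi_{\mathbf x}\rangle^2.
$$
We follow the standard proof of the level-$r$ inequality. Hypercontractivity [16, Theorem 9.21] states that $\|\psi\|_q\le(q-1)^{r/2}\|\psi\|_2$ for $q\ge2$ and every polynomial $\psi$ of degree at most $r$ on the Boolean cube. With Hölder's inequality and $\|g_t\|_1=1$, it gives
$$
W_t=\langle\psi_t,g_t\rangle\le\|\psi_t\|_q\|g_t\|_{q/(q-1)}\le q^{r/2}W_t^{1/2}\|g_t\|_2^{2/q}.
$$
By (10) and Jensen's inequality, $\mathbb E_aW_t\le e^2q^r$.

A pull of $a$ in round $t+1$ has predictive mean $\frac12-\epsilon\langle g_t,\chi_{\mathbf x}\rangle$. Its KL divergence from a fair coin is at most $4\epsilon^2\langle g_t,\chi_{\mathbf x}\rangle^2$. The vector $\mathbf x$ is uniform and independent of the past. By the chain rule, the frozen histories satisfy
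$$
\mathrm{KL}(\mathbb P_a\|\mathbb P_0)\le4e^2\epsilon^2T(q/n)^r\le4e^23^r\beta\le2\delta^2.
$$
Pinsker's inequality gives $\mathbb P_a(N_a\ge M)\le2\delta$. The server's expected gain is thus at most $\epsilon(M+2\delta T)\le2^{-r-1}\epsilon T$.

Now rank first the private models with $s_{l,x}=-1$, then $a$, then the rest. This ranking gains $\epsilon$ when $s_{l,x_l}=1$ for every $l$, and zero otherwise. Its expected gain is $2^{-r}\epsilon T$. For some fixed $s$, the expected regret is therefore at least
$$
2^{-r-1}\epsilon T=2^{-r-1}\sqrt\beta\;n^{r/(r+1)}\sqrt T.
$$
Since $n\ge K/(2r+2)$, the theorem follows. ∎
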